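# SHARP QUERY EXPONENTS FOR SEEDED COMMUNITY EXTRACTION IN SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One community of $m=n^{a+o(1)}$ nodes, $0<a<1$, with excess internal degree $D>1$ is hidden among background nodes of average degree $d$. The degrees are fixed and the parameters are known. An algorithm receives $k_0=n^{\kappa+o(1)}\to\infty$ random community nodes, $\kappa<a$, and pays for each neighbour list it reads. For $D^2<d/e$, we determine the exponent of the number of queries needed for extraction whenever $\kappa$ is at least an explicit level $\kappa_2$. This restriction is vacuous for sufficiently small $a$. The exponent is given by a fractional moment of a tree likelihood ratio and has a phase transition in $\kappa$. For $d\ge e^5$ and $D^2>d/e$, we show that $O(m)$ queries suffice. Hence, for $d\ge e^5$, the threshold for extraction in time linear in the community size is $D^2=d/e$. The lower bounds hold for all adaptive algorithms and use no complexity assumption.

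## 1. Introduction

Community extraction (Zhao et al., 2011) looks for a tight group in a network whose other nodes are background. Aiming at large networks, Yuan, Liu, Li and Ma gave polynomial-time algorithms that attain the minimax risk. Those algorithms read the whole adjacency matrix. When the community is a vanishing part of the network, one first wants to know how much of the network has to be read at all. We study this question in their one-community model, at bounded degree, when some community members are known.

Section 2 states the results and Section 3 gives the algorithms. Section 4 compares the results with earlier work and lists what remains open. Section 5 contains the proofs, with those of the lemmas placed last. Constants $C,c>0$ may change between occurrences and never depend on $n$.

## 2. Main results

Let $\mathcal C$ be a uniformly random $m$-subset of $[n]$ and $\beta=m/n$. Given $\mathcal C$, edges are independent. Their probability is $p=1-e^{-d/n-D/m}$ inside $\mathcal C$ and $q=1-e^{-d/n}$ for every other pair.

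An algorithm knows $n,m,D,d$ and receives $k_0$ *seeds*, drawn independently and uniformly from $\mathcal C$. A *query* names any node and returns its set of neighbours. Queries may be adaptive and randomized. The loss of an output $\hat{\mathcal C}$ is
$$\ell(\hat{\mathcal C})=|\hat{\mathcal C}\triangle\mathcal C|/m,$$
so the empty output has loss 1. Running times count arithmetic operations and table look-ups at unit cost.

**Assumption 1.** The numbers $D>1$ and $d>0$ are fixed, $m=n^{a+o(1)}$ and $k_0=n^{\kappa+o(1)}\to\infty$, where $0\le\kappa<a<1$.

A *$(D,d)$-tree* is a branching process whose members we call *sites*. Every site has $\mathrm{Poi}(d)$ children of type 0. A site of type 1 also has $\mathrm{Poi}(D)$ children of type 1. Children are ordered at random, and the *shape* is the tree with its types erased.

Let $\mathbb P_i$ be the law of the shape when the root has type $i$, and put $w=D/d$. The likelihood ratio $L_t=d\mathbb P_1/d\mathbb P_0$ of the first $t$ generations satisfies
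$$L_0=1,\qquad L_{t+1}=e^{-D}\prod_{u\text{ child of the root}}(1+wL_{t,u}),\tag{2.1}$$
where $L_{t,u}$ is computed from the subtree at $u$. For $s\ge1$ define
$$\varphi_t(s)=dw^s\,\mathbb E_0L_t^s,\qquad \varphi(s)=\lim_{t\to\infty}\varphi_t(s)\in(0,\infty].$$
The limit is increasing because $L_t$ is a $\mathbb P_0$-martingale.

**Proposition 1.** *Let $D>1$.*

(1) *If $D^2<d/e$, there is $s^*\in(1,2)$ such that $\varphi>1$ on $[1,s^*)$ and $\varphi<1$ on $(s^*,2]$. For each $s\in(s^*,2)$, the inequality $\varphi(s)<1$ persists under small changes of $d$. The number $\alpha^*=s^*/(s^*-1)$ satisfies*
$$2<\frac{\log(ed)}{\log(eD)}\le\alpha^*\le\frac{\log d}{\log D}.$$

(2) *If $d\ge e^5$ and $D^2>d/e$, then $\varphi>1$ on $[1,\infty)$.*

When $D^2<d/e$, set
$$\kappa_1=1-s^*(1-a),\qquad \kappa_2=1-\tfrac12(3s^*-1)(1-a),$$
$$\gamma(\kappa)=\frac{\alpha^*}{2}\big(a+\max\{\kappa,\kappa_1\}\big)-(\alpha^*-1)\kappa .$$
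Then $\kappa_2<\kappa_1<a$, the function $\gamma$ is strictly decreasing, $\gamma(a)=a$, and $\gamma(\kappa_2)=1-\frac12(s^*-1)(1-a)<1$.

Finally, let $\zeta>0$ solve $\zeta=1-e^{-D\zeta}$, and put $\ell_D=(1+D\zeta)e^{-D\zeta}<1$.

**Theorem 1.** *Suppose that Assumption 1 holds and $D^2<d/e$. For any $\epsilon>0$, every algorithm making at most $n^{\gamma(\max\{\kappa,\kappa_2\})-\epsilon}$ queries has loss at least $1-o(1)$ with probability tending to one.*

**Theorem 2.** *Suppose that Assumption 1 holds, $D^2<d/e$ and $\gamma(\kappa)<1$. For any $\epsilon,\delta>0$, there is an algorithm that makes at most $n^{\gamma(\kappa)+\epsilon}$ queries and, for large $n$, has loss at most $\ell_D+\delta$ with probability at least $1-\delta$. If $\kappa>\kappa_1$, its running time is also $O(n^{\gamma(\kappa)+\epsilon})$.*

**Theorem 3.** *Suppose that Assumption 1 holds, $d\ge e^5$ and $D^2>d/e$. For any $\delta>0$, there is an algorithm that uses $O(m)$ queries and time and, for large $n$, has loss at most $\ell_D+\delta$ with probability at least $1-\delta$.*

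The three theorems immediately give the following.

**Corollary 1.** *Suppose that Assumption 1 holds.*

(1) *If $D^2<d/e$ and $\kappa\ge\kappa_2$, the number of queries needed to improve on the empty output by a constant is $n^{\gamma(\kappa)+o(1)}$. This covers every $\kappa$ when $a\le3(s^*-1)/(3s^*-1)$.*

(2) *If $d\ge e^5$, such an improvement takes $O(m)$ time when $D^2>d/e$. When $D^2<d/e$, it takes at least $m^{1+c}$ queries for some $c>0$.*

Table 1 lists the regimes.

*Table 1. Query complexity for $D^2<d/e$, up to factors $n^{o(1)}$.*

| Number of seeds | Number of queries |
|---|---|
| $k_0\ge n\beta^{s^*}$ | $k_0(m/k_0)^{\alpha^*/2}$ |
| $n\beta^{(3s^*-1)/2}\le k_0\le n\beta^{s^*}$ | $k_0\big(\sqrt{mn\beta^{s^*}}/k_0\big)^{\alpha^*}$ |
| fewer | at least $n\beta^{(s^*-1)/2}$; exact value not determined |

The loss $\ell_D$ equals $\exp(-(1+o(1))D)$ as $D\to\infty$. This has the form of the minimax risk of Yuan et al., whose exponent $\beta nI_{t^*}$ tends to $D$ here.

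Even with the whole network, the expected loss is at least $e^{-D}-o(1)$. To see this, write the network as the union of $G(n,q)$ and an independent graph on $\mathcal C$. About $e^{-D}m$ non-seed community nodes are isolated in the latter. Given both edge sets and the seeds, they are uniformly placed among $n-o(n)$ nodes.

## 3. Algorithms

### 3.1 Selection of tuning parameters

A *rule* of depth $r_0$ looks at a shape up to depth $r_0$ and selects some of its sites at depth $r_0$. In a $(D,d)$-tree, let $M_i$ be the expected number of selected sites of type $i$ when the root has type $i$.

**Lemma 1.** *Let $s>1$ and $\alpha=s/(s-1)$. If $\varphi>1$ on $[1,s]$, some rule has $M_1>1$ and $M_0<M_1^\alpha$. It can be evaluated in time polynomial in the size of the tree.*

Fix such an $s\ne2$, such a rule, and $\alpha_1\in(1,\min\{\alpha,2\})$. Choose $\mu\in(1,M_1)$ so close to $M_1$ that
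$$M_1<\mu^{\alpha_1},\qquad M_0<\mu^\alpha.\tag{3.1}$$
Put $k_*=n\beta^s$, so that $k_*^{\alpha-1}=m^\alpha/n$. A small constant $c_0$ and a large constant $r$ are chosen in Section 5.1.

### 3.2 The two procedures

A node is *seen* if it is a seed, has been queried, or has appeared in an answer. It is *open* if it is seen but not queried.

To *expand* an open node, run a breadth-first search of depth $r_0$ from it, keeping only nodes not seen before. Apply the rule to the search tree and return the selected nodes, which are open.

To *grow* a set $R$ for $h$ generations, put $U_0=R$ and obtain $U_{g+1}$ by expanding the nodes of $U_g$ in turn. Finish by querying all of $U_h$. A *witness* of $U\subseteq U_h$ is a node that was unseen before these last queries and has at least two neighbours in $U$.

**Algorithm 1.**

**Input:** A set $R$ of open nodes and an integer $k\ge|R|/2$.

**Output:** An estimator $\hat{\mathcal C}$.

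1. *(Doubling)* While $k\le c_0m$, do the following. Grow $R$ for $h=\lceil\log_\mu(8\sqrt{m/k})\rceil$ generations. Replace $R$ by any $4k$ witnesses of $U_h$, and replace $k$ by $2k$. If there are too few witnesses, return $\emptyset$.
2. *(Refinement)* Let $G'$ be the subgraph induced by $R$ and the unseen nodes. Query all nodes within distance $r$ of $R$ in $G'$. Return those lying on a path in $G'$ of length at most $2r$ between two distinct nodes of $R$.

When seeds are scarce, the input of Algorithm 1 is produced by an exhaustive search.

**Algorithm 2.**

**Input:** The set $R$ of seeds and an integer $k\ge|R|$.

**Output:** An input $(R',k')$ for Algorithm 1, where $k'=\lceil k\log n\rceil$.

1. *(Growth)* Let $h_1=\lceil\log_\mu(k/|R|)\rceil$ and $h_2=\lceil\log_\mu(\sqrt{m/k}\,\log n)\rceil$. Grow $R$ for $h_1+h_2$ generations. For $S\subseteq U_{h_1}$, let $U(S)$ be its descendants in $U_{h_1+h_2}$.
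2. *(Search)* Find a $k$-subset $S$ of $U_{h_1}$ such that $|U(S)|\le k\mu^{\alpha h_2}\log n$ and $U(S)$ has at least $2k'$ witnesses. Let $R'$ consist of $2k'$ of these witnesses. Declare failure if there is no such $S$.

## 4. Additional discussions

### 4.1 Comparison with existing studies

(1) Yuan et al. assume $\beta^2nI_{t^*}/\log(1/\beta)\to\infty$, which fails here. Their Section S.5.1 discusses how far degrees can identify background nodes. In our problem the contribution of degrees is the factor $\mathbb E_0L_t^s$ in $\varphi$.

(2) Montanari (2015) and Hajek et al. (2018) found the constant $1/e$ as the threshold of belief propagation, for $m=n^{1-o(1)}$ and large degrees. Their converses concern estimators that classify each node from a tree-like neighbourhood. The second-moment recursion in Section 5.3 comes from that line of work. Theorem 1 covers arbitrary exploration, including the use of cycles, and yields a polynomial cost.

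(3) The local algorithms of Spielman and Teng (2013) and Andersen et al. (2006) find sets of small conductance. Ha et al. (2021) analyse such a method in a random model. Our community has conductance about $d/(d+D)$, which may be close to 1. Basu et al. (2026) study query budgets for exact recovery at logarithmic degree.

(4) If $L_t$ is replaced by 1, the condition $\kappa_1<0$ becomes $D>d^a$. This is the log-density condition of Bhaskara et al. (2010), which also appears in Chin et al. (2025) for models with many communities.

### 4.2 New challenges encountered

The classical way to prove a query lower bound is to show that the algorithm meets no cycle (Goldreich and Ron, 2002). This stops at about $\sqrt n$ queries. Chiplunkar et al. (2018) pass that point for a testing problem.

In the second row of Table 1, an algorithm may meet polynomially many cycles inside the community, and we must show that it cannot recognize them. We condition on the entire universal cover and bound a moment of order $s<2$ of the likelihood of the remaining observations.

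Three tools are borrowed. The use of subadditive powers goes back to Gallager (1965). The Hölder step is in the spirit of Arıkan (1996). The rule in Lemma 1 is the tilting construction for branching random walks (Biggins, 1977).

### 4.3 Limitations

The exponent remains open for $\kappa<\kappa_2$, and so does the exact location of the threshold for $d<e^5$. For $\kappa\le\kappa_1$, Theorem 2 bounds queries only, because Algorithm 2 does not run in polynomial time. We do not treat unknown parameters.

## 5. The main proof

For the upper bounds we condition on $\mathcal C$. Given a constant $\eta\in(0,1/2)$, call the history *light* if at most $\eta m$ community nodes and at most $\eta n$ nodes in total have been seen. In the analysis, a run is stopped after the first expansion, or batch of final queries, that destroys lightness.

**Lemma 2.** *Let $\eta$ be sufficiently small. Grow a set $R$ of open nodes for $h$ generations from a light history.*

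(1) *If $|R\cap\mathcal C|\ge k$, the probability that the run is not stopped and $|U_h\cap\mathcal C|<k\mu^h$ is at most $C/k$.*

(2) *The expected number of nodes seen, the expected size of $U_h$ and the expected time are at most $C|R|\mu^{\alpha h}$. The expected number of community nodes seen is at most $C|R|(\mu^{\alpha_1h}+\beta\mu^{\alpha h})$.*

*Both statements also hold for the descendants of $R$ when other nodes are grown alongside it.*

**Lemma 3.** *Let the history be light, and let $U$ be a set of open nodes with $|U\cap\mathcal C|\ge y$, where $y\to\infty$ and $yp\le1/8$. When $U$ is queried, its number of community witnesses dominates a binomial variable with mean at least $y^2/(8m)$. Its number of background witnesses is binomial with mean at most $d^2|U|^2/n$.*

### 5.1 Proof of Theorems 2 and 3

**Proposition 2.** *Suppose that Algorithm 1 starts after $o(m)$ community nodes and $o(n)$ nodes have been seen. Let its input $(R,k_1)$ satisfy $|R|\le2k_1$, $|R\cap\mathcal C|\ge k_1\to\infty$ and $n^ck_*\le k_1=o(m)$ for some $c>0$. For any $\delta>0$ there are $c_0$ and $r$ such that, with probability at least $1-\delta$ for large $n$, it has loss at most $\ell_D+\delta$ and uses $O(m+k_1(m/k_1)^{\alpha/2})$ queries and time.*

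*Proof.* Take $\eta$ small enough for Lemma 2, and such that $(1-\eta)D>1$ and $\ell_{(1-\eta)D}\le\ell_D+\delta/3$.

*Cost of doubling.* Each round has $|R|\le2k$ and $\mu^h\asymp\sqrt{m/k}$. Summing Lemma 2(2) over $k=k_1,2k_1,\dots$ gives a geometric series, so the expected cost is $O(m+k_1(m/k_1)^{\alpha/2})$. This is $o(n)$: it is $O(m)$ if $s>2$, and at most $Cm\beta^{-s/2}$ if $s<2$.

In the same way, the expected number of community nodes seen is at most $Cc_0^{1-\alpha_1/2}m+o(m)$. For small $c_0$, the history therefore stays light with probability at least $1-\delta/3$.

*Correctness of doubling.* Consider a round that starts with $|R\cap\mathcal C|\ge k$ and is not stopped. Apply Lemma 2(1), Lemma 3 with $y=8\sqrt{mk}$, and Chebyshev's inequality. There are at least $4k$ witnesses, except with probability $O(1/k)$.

Except with probability $O(\log^{-2}n)$, we also have $|U_h|\le k(m/k)^{\alpha/2}\log^2n$. The mean number of background witnesses is then at most
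$$Ck(k_*/k)^{\alpha-1}\log^4n\le kn^{-2c'}$$
for some $c'>0$. Their number is thus at most $kn^{-c'}$, except with probability $n^{-c'}$. The new $R$ then contains at least $2k$ community nodes.

These failure probabilities sum to $o(1)$ over the $O(\log n)$ rounds. Hence Step 1 ends with $|R\cap\mathcal C|\ge c_0m$ and $|R\setminus\mathcal C|=o(m)$.

*Refinement.* No pair of nodes of $G'$ has been examined, so its edges retain their original law. Counting paths shows that Step 2 has expected cost $O(m)$.

A path between two nodes of $R$ that contains a background node either has an end in $R\setminus\mathcal C$, or contains a step from the background into $\mathcal C$. Such a step has mean multiplicity $O(\beta)$. Hence the expected number of background nodes returned is $O(|R\setminus\mathcal C|+\beta m)=o(m)$.

Next keep $\lceil(1-\eta)m\rceil$ unseen community nodes, and split $R\cap\mathcal C$ into two halves. Give a kept node mark $i\in\{1,2\}$ if it has a neighbour in the $i$th half. The marks are independent, with probabilities bounded away from zero.

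The graph on the kept nodes converges locally in probability to a $\mathrm{Poi}((1-\eta)D)$ branching process. With probability $1-\ell_{(1-\eta)D}$, the root has two children with infinite subtrees. Each of these subtrees then almost surely carries both marks, and the root is returned once $r$ is large enough. For large $r$, the law of large numbers for neighbourhood counts shows that at least $(1-\eta)(1-\ell_D-\delta/2)m$ community nodes are returned, with probability tending to one.

Taking also $\eta<\delta/3$ gives the claimed loss. Markov's inequality gives the claimed cost. □

*Proof of Theorem 3.* By Proposition 1(2), we may take $s>2$ so large that $k_*\le1/n$. With probability tending to one there are $(1-o(1))k_0$ distinct seeds. Apply Proposition 2 with $R$ the set of seeds and $k_1=|R|$. Since $\alpha<2$, the cost is $O(m)$. Here and below, a run is cut off if it exceeds its budget. □

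*Proof of Theorem 2.* Take $s<s^*$ close to $s^*$. If $\kappa>\kappa_1$, then $k_0\ge n^ck_*$ and Proposition 2 applies to the seeds. Its cost exponent tends to $\gamma(\kappa)$ as $s\uparrow s^*$.

If $\kappa\le\kappa_1$, run Algorithm 2 with $k=\lceil n^{\epsilon'}k_*\rceil$ for a small $\epsilon'>0$. Then $k_0\le k\le mn^{-c}$. By Lemma 2(2), up to logarithmic factors, the expected number of nodes seen is
$$Q=k_0\big(\sqrt{mk}/k_0\big)^\alpha,$$
and the expected number of community nodes seen is at most $(mk)^{\alpha_1/2}+\beta Q$. The exponent of $Q$ tends to $\gamma(\kappa)<1$ as $s\uparrow s^*$ and $\epsilon'\downarrow0$. Taking $\alpha_1$ close to 1, the two counts are $o(n)$ and $o(m)$ with probability tending to one.

By Lemma 2(1), $U_{h_1}$ contains a set $S$ of $k$ community nodes with probability tending to one. Apply Lemma 2 to $S$ and Lemma 3 with $y=\sqrt{mk}\log n$. With probability tending to one, $U(S)$ meets the size bound and has at least $k\log^2n/16\ge2k'$ witnesses. So the search succeeds.

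Now condition on the history before the final queries, and consider any $S$ that meets the size bound. Its number of background witnesses is binomial with mean at most $k(k_*/k)^{\alpha-1}\log^Cn\le k$. This number reaches $k'$ with probability at most $(e/\log n)^{k\log n}=o(n^{-k})$.

There are at most $n^k$ choices of $S$. Whichever one is found, $R'$ therefore contains at least $k'$ community nodes with probability tending to one. Proposition 2 completes the extraction at a further cost $O(m+k'(m/k')^{\alpha/2})=O(Q)$. □

### 5.2 Proof of Theorem 1

Fix $s\in(s^*,2)$, and now write $\theta=s-1$, $\alpha=s/\theta$ and $k_*=n\beta^s$. By Proposition 1, choose $d_1<d$ such that $\varphi(s)<1$ also holds for $(D,d_1)$-trees. For a small constant $c_1\in(0,1)$, set
$$k=\big\lceil\max\{k_0,\ n\beta^{(3s-1)/2},\ \log^2n\}\big\rceil,\qquad J=\frac{\max\{k,k_*\}}{\log n},$$
$$x=\lfloor\sqrt{mJ}/4\rfloor,\qquad T=\lfloor c_1k(x/k)^\alpha\rfloor .$$
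Checking the cases $k\ge k_*$ and $k<k_*$ gives $x/k\le\beta^{-\theta}$. Also $\max\{k,k_*\}\le mn^{-c}$ and $\beta k_*\le k$. Therefore
$$\beta T\le x,\quad \beta^sT\le k,\quad x^2/n\le k,\quad k=o(x),\quad x=o(m),\quad T=o(n).\tag{5.1}$$
The exponent of $T$ tends to $\gamma(\max\{\kappa,\kappa_2\})$ as $s\downarrow s^*$. It thus suffices to treat algorithms making $o(T)$ queries.

**Step 1: simulating the network by a forest.** Take independent $(D,d_1)$-trees of three kinds:

- $k_0$ *seed trees*, whose roots have type 1;
- *link trees*, whose roots have type 1 with probability $d\beta/(d-d_1)$;
- *jump trees*, whose roots have type 1 with probability $\beta$.

Each site independently receives a $\mathrm{Poi}(d-d_1)$ number of links. It also receives an independent *name*, uniform on $\mathcal C$ if its type is 1 and uniform on $[n]\setminus\mathcal C$ otherwise.

Sites are exposed one at a time, starting with the seed roots. The first exposed site with a given name is the *representative* of that node.

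When a node $v$ is queried, expose the children of its representative, and one unused link root for each of its links. The answer consists of their names, omitting $v$ and previously queried nodes, together with the previously queried nodes whose answers contained $v$.

By Poisson splitting, each other unqueried node is named an independent Poisson number of times. The mean is $d/n+D/m$ if it and $v$ both lie in $\mathcal C$, and $d/n$ otherwise. The answers therefore have the correct law.

By symmetry, a query to an unseen node is a query to a uniformly random unseen node. We simulate it by first exposing jump roots until a new name appears. If the algorithm has halted, we keep exposing jump roots.

Within the first $T$ exposures, each query exposes $O(1)$ sites in conditional expectation. Since $k_0=o(T)$, the algorithm halts within $T$ exposures with probability tending to one. We may thus keep only $T$ link trees and $T$ jump trees, and cut all trees at depth $T$.

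The *outcome* of an exposure is either "new" or a *match* with a specified representative. By symmetry, the actual names carry no further information, and the algorithm could draw them itself. Let $\mathcal G$ consist of all shapes, all link counts and the algorithm's randomness. The next exposed site is a function of $\mathcal G$ and the earlier outcomes.

Let $\nu$ be the conditional law of the type configuration $\sigma$ given $\mathcal G$. For a set $V$ of sites, put $\pi(V)=\nu(\sigma\equiv1\text{ on }V)$.

**Lemma 4.** *There is a random set $\mathcal K$ of sites such that $\mathbb P(V\subseteq\mathcal K\mid\mathcal G)=\pi(V)^s$ for all $V$. For some constant $b>0$, its size $Y$ satisfies $\mathbb Ee^{3bY}\le\exp\{C(k_0+\beta^sT)\}$.*

Fix $t\le T$ and condition on $\mathcal G$. Let $\omega$ denote the first $t$ outcomes, and $P_\sigma$ their law given $\sigma$. Let $P_*$ be their law when all names are instead uniform on $[n]$.

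For two configurations $\sigma,\sigma'$, let $N(\omega)$ count the exposed sites that have type 1 in both. Let $\Pi(\omega)$ be the set of matches between such sites, each recorded as an ordered pair (site, representative). Put $z=e^{3T/n}-1=o(1)$.

**Lemma 5.** *For any $\sigma,\sigma'$ and any set $\Pi$ of $j$ ordered pairs,*
$$\sum_\omega\frac{P_\sigma(\omega)P_{\sigma'}(\omega)}{P_*(\omega)}(1+z)^{-N(\omega)}\le e^{Cx^2/n}\Big(\frac n{m^2}\Big)^j .$$
*The sum is over those $\omega$ with $\Pi(\omega)=\Pi$ that expose at most $x$ type-1 sites of each configuration.*

**Step 2: a fractional moment.** Call a match *true* if both sites have type 1. Let $A_t$ be the event that the first $t$ exposures contain exactly $x$ type-1 sites and at most $J$ true matches. For a $k$-set $U$ of exposed sites, define
$$Z_U(\omega)=\int\frac{P_\sigma(\omega)}{P_*(\omega)}\,\mathbb I\{A_t,\ \sigma\equiv1\text{ on }U\}\,d\nu(\sigma).$$
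On $A_t$ there are exactly $\binom xk$ such sets with $\sigma\equiv1$, out of at most $\binom Tk$. Hölder's inequality gives
$$\mathbb P(A_t)\le\binom xk^{-1}\binom Tk^{1/\alpha}\Phi^{1/s},\qquad \Phi=\mathbb E\sum_\omega P_*(\omega)\sum_UZ_U(\omega)^s.\tag{5.2}$$

We claim that $\Phi\le e^{Ck}$, with $C$ independent of $c_1$. Expanding one factor of $Z_U$ gives
$$\Phi=\mathbb E\int d\nu(\sigma)\sum_\omega P_\sigma(\omega)\,\mathbb I\{A_t\}\sum_{U:\,\sigma\equiv1\text{ on }U}Z_U(\omega)^\theta.\tag{5.3}$$

Fix $\sigma$, and write $\sigma'$ for the integration variable in the remaining $Z_U$. Into that integral insert
$$1=(1+z)^{-N(\omega)}\sum_Wz^{|W|},$$
where $W$ runs over the subsets of the $N(\omega)$ common type-1 sites. Split the integral also according to $\Pi(\omega)$. Let $V$ be the union of $U$, $W$ and the sites of $\Pi$. We obtain
$$Z_U(\omega)\le\sum_{\Pi,W}z^{|W|}M_{\Pi,V}(\omega),$$
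where
$$M_{\Pi,V}(\omega)=\int\frac{P_{\sigma'}(\omega)}{P_*(\omega)}(1+z)^{-N(\omega)}\,\mathbb I\{\sigma'\equiv1\text{ on }V,\ \Pi(\omega)=\Pi,\ (\sigma',\omega)\in A_t\}\,d\nu(\sigma').$$
Here $W$ runs over sets on which $\sigma\equiv1$, and $\Pi$ runs over sets of true matches of $\sigma$. In particular $j=|\Pi|\le J$. Since $\theta<1$,
$$Z_U^\theta\le\sum_{\Pi,W}z^{\theta|W|}M_{\Pi,V}^\theta .$$

Let $E_\Pi$ be the set of $\omega$ for which $(\sigma,\omega)\in A_t$ and every pair of $\Pi$ is a true match. Each prescribed true match has conditional probability at most $1/m$, so $P_\sigma(E_\Pi)\le m^{-j}$. By Hölder's inequality, Lemma 5 and (5.1),
$$\sum_{\omega\in E_\Pi}P_\sigma(\omega)M_{\Pi,V}(\omega)^\theta\le m^{-j(1-\theta)}\Big\{e^{Ck}\Big(\frac n{m^2}\Big)^j\pi(V)\Big\}^\theta\le e^{Ck}k_*^{-j}\pi(V)^\theta .$$

This bound no longer involves the algorithm. We may therefore let $U$, $W$ and $\Pi$ range over the whole forest. Integration over $\sigma$ in (5.3) contributes one more factor $\pi(V)$. By Lemma 4,
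$$\Phi\le e^{Ck}\,\mathbb E\sum_{U,W,\Pi}z^{\theta|W|}k_*^{-|\Pi|}\pi(V)^s\le e^{Ck}\,\mathbb E\Big[\binom Yk(1+z^\theta)^Y\sum_{j\le J}\frac{Y^{2j}}{j!\,k_*^j}\Big].$$
For large $n$,
$$\binom Yk\le b^{-k}e^{bY},\qquad(1+z^\theta)^Y\le e^{bY},\qquad\frac{Y^{2j}}{j!}\le\Big(\frac{2j}{b^2}\Big)^je^{bY}.$$
Lemma 4 and (5.1) now give $\Phi\le e^{Ck}\sum_{j\le J}(Cj/k_*)^j$.

If $k\le k_*$, then $J=o(k_*)$ and the sum is at most 2. If $k>k_*$, then $J=k/\log n$, and since $k_*\ge1/n$ the sum is at most $n^{CJ}=e^{Ck}$. This proves the claim.

**Step 3: conclusion.** By (5.2), for small enough $c_1$,
$$\mathbb P(A_t)\le\Big\{C\,\frac kx\Big(\frac{eT}k\Big)^{1/\alpha}\Big\}^k\le\{C(ec_1)^{1/\alpha}\}^k\le e^{-k}.$$
Hence $\sum_{t\le T}\mathbb P(A_t)\to0$.

The number of true matches among the first $x$ exposed type-1 sites is dominated by $\mathrm{Bin}(x,x/m)$. This has mean at most $J/16$, and $J\to\infty$, so it exceeds $J$ with probability $o(1)$. Consequently, with probability tending to one, the algorithm sees fewer than $x$ community nodes and at most $T$ nodes in total.

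Given the answers and the labels of the seen nodes, the rest of $\mathcal C$ is uniformly placed among the unseen nodes, where its density is $o(1)$. By Markov's inequality, $|\hat{\mathcal C}\cap\mathcal C|\le x+|\hat{\mathcal C}|/2$ with probability tending to one. On this event $\ell(\hat{\mathcal C})\ge1-2x/m=1-o(1)$. □

### 5.3 Proof of Proposition 1

By (2.1) and $\mathbb E_0L_t=1$,
$$\log\mathbb E_0L_{t+1}^s=d\,\mathbb E_0\big[(1+wL_t)^s-1-swL_t\big].\tag{5.4}$$
In particular, every $L_t$ has finite moments of all orders. With $\lambda=D^2/d$, the second moments $\rho_t=\mathbb E_0L_t^2$ satisfy $\rho_{t+1}=e^{\lambda\rho_t}$. They diverge if $\lambda>1/e$. Otherwise they increase to the least root $\rho$ of $\log\rho=\lambda\rho$, where $\rho<e$ for $\lambda<1/e$ and $\rho=e$ for $\lambda=1/e$.

(1) The martingale $L_t$ converges in $L^2$ to a limit $L_\infty$, so $\varphi$ is continuous and convex on $[1,2]$. Since $\varphi(1)=D>1$ and $\varphi(2)=\lambda\rho<1$, the root $s^*$ exists and has the stated sign properties.

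For $s<2$,
$$\|L_\infty\|_s\le\|L_t\|_s+\sqrt{\rho-\rho_t}.$$
The law of $L_t$ is weakly continuous in $d$, by induction, and its second moment is at most $e$. Thus the right side is continuous in $d$. It tends to the left side as $t\to\infty$, so $\varphi(s)<1$ persists under small changes of $d$.

Since $\varphi(s)\ge dw^s$, we have $s^*\ge\log d/\log(1/w)$. For $s\in[1,2]$ and $y\ge0$ we have $(1+y)^s\le1+sy+y^s$. If $dw^s<1/e$, then (5.4) gives $\mathbb E_0L_t^s\le e$ by induction, so $\varphi(s)<1$. Hence $s^*\le\log(ed)/\log(1/w)$. These two bounds are equivalent to those for $\alpha^*$.

(2) Since $\rho_t\to\infty$, we have $\varphi=\infty$ on $[2,\infty)$.

Consider first $D_0=\sqrt{d/e}$, and write $\varphi^0$ for its function. Here $w\le e^{-3}$ and $\varphi^0(2)=1$. By (5.4), the third moments $y_t$ satisfy $\log y_{t+1}\le3+e^{-4}y_t$. Thus $y_t\le e^4$ and $\varphi^0(3)\le1$. By convexity, $\varphi^0\ge1$ on $[1,2]$.

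Now let $D>D_0$, and transform a shape as follows. Starting at the root, retain each child of a retained site with probability $D_0/D$. Then attach to each retained site a $\mathrm{Poi}(d(1-D_0/D))$ number of independent $\mathbb P_0$-trees.

This transformation preserves $\mathbb P_0$ and maps $\mathbb P_1$ for $D$ to $\mathbb P_1$ for $D_0$. By Jensen's inequality it cannot increase $\mathbb E_0L_t^s$. Hence $\varphi(s)\ge(D/D_0)^s\varphi^0(s)>1$ on $[1,2]$. □

### 5.4 Proofs of the lemmas

We use the Mecke formula for Poisson processes: when one sums over ordered choices of $i$ children of a site, the remaining children have the original Poisson law and are independent of the chosen subtrees.

*Proof of Lemma 1.* The open sets $\{\varphi_t>1\}$ increase and cover $[1,s]$. By compactness, $\psi=\log\varphi_t$ is positive on $[1,s]$ for some $t$.

Let $\tau$ minimize $\psi$ on $[1,s]$, and put $y=\psi'(\tau)$. Then $(\tau-1)y\le0\le(s-\tau)y$. Define $g_0=\psi(\tau)-\tau y$ and $g_1=g_0+y$. We obtain
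$$g_1\ge\psi(\tau)>0,\qquad sg_1-(s-1)g_0=\psi(\tau)+(s-\tau)y>0.$$
So $g_0<\alpha g_1$.

Take $r_0=H+t$ with $H$ large. Consider a path $u_0,\dots,u_{r_0}$ from the root. For $i<H$, let $\Lambda_i$ be $L_t$ evaluated on the subtree at $u_i$ with the branch through $u_{i+1}$ removed. Select $u_{r_0}$ on the event
$$B=\Big\{\Big|\sum_{i<H}\log(w\Lambda_i)-Hy\Big|\le H^{2/3}\Big\}.$$
By the Mecke formula, with the $\Lambda_i$ independent copies of $L_t$,
$$M_0=d^{H+t}\,\mathbb P_0(B),\qquad M_1=D^{H+t}\,\mathbb E_0\Big[\mathbb I\{B\}\prod_{i<H}\Lambda_i\Big].$$

Tilt the law of each $\Lambda_i$ by $\Lambda_i^\tau$. Under the tilted law $\log(w\Lambda_i)$ has mean $y$ and finite variance, so $B$ has probability tending to one. Undoing the tilt gives $\log M_i=Hg_i+O(H^{2/3})$ for $i=0,1$. A large $H$ gives the required rule. □

*Proof of Lemma 2.* Given a light history, each node queried in an expansion has binomial numbers of new community and background neighbours. The search tree is therefore within total variation distance $C\eta+o(1)$ of a $(D,d)$-tree cut at depth $r_0$. All moments of its size are bounded, and so is the expected time of an expansion. If the root is a background node, the expected number of community nodes in the tree is $O(\beta)$.

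Hence, for any $\epsilon'>0$ and small enough $\eta$, the conditional mean number of selected nodes of the root's own type is within $\epsilon'$ of $M_1$ or $M_0$, as the case may be.

(1) Take $\epsilon'<M_1-\mu$. Suppose that a generation contains at least $y$ community nodes. Consider the numbers of community nodes returned by the first $\lceil y\rceil$ of them, using the value $M_1$ once the run has been stopped.

These variables have conditional means at least $M_1-\epsilon'>\mu$ and bounded conditional variances. By Chebyshev's inequality for martingales, their sum is below $\mu y$ with probability at most $C/y$. Summing over $y=k,k\mu,k\mu^2,\dots$ proves (1).

(2) Let $x_g$ and $y_g$ be the expected numbers of community and background nodes in $U_g$. Then
$$x_{g+1}\le(M_1+\epsilon')x_g+C\beta y_g,\qquad y_{g+1}\le Cx_g+(M_0+\epsilon')y_g.$$
By (3.1), for small $\epsilon'$, a large constant $B$ and large $n$,
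$$Bx_{g+1}+y_{g+1}\le\mu^\alpha(Bx_g+y_g).$$
Thus $x_g+y_g\le C|R|\mu^{\alpha g}$. The first recursion then gives $x_g\le C|R|(\mu^{\alpha_1g}+\beta\mu^{\alpha g})$. Summing over $g\le h$ proves (2).

Only bounds conditional on the history were used, so interleaving other expansions changes nothing. □

*Proof of Lemma 3.* The edges between $U$ and the unseen nodes have not been examined. There are at least $m/2$ unseen community nodes. Each is a witness, independently, with probability at least
$$\binom{\lceil y\rceil}2p^2(1-p)^{\lceil y\rceil}\ge\frac{y^2}{4m^2},$$
since $p\ge1/m$ for large $n$. Each unseen background node is a witness, independently, with a common probability at most $|U|^2q^2$. □

*Proof of Lemma 4.* In this proof, $w$, $L$ and $\varphi$ refer to $(D,d_1)$-trees. Consider one tree whose root $o$ has type 1 with prior probability $\pi_0$. Write $L_u$ for the likelihood ratio of the subtree at $u$, down to the cut. The shape has density $\Delta=1-\pi_0+\pi_0L_o\ge e^{-D}$ with respect to $\mathbb P_0$.

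By Bayes' formula, given the shape, the types can be generated as follows. Activate the sites independently, with probabilities
$$r_o=\pi_0L_o/\Delta,\qquad r_u=\frac{wL_u}{1+wL_u}\quad(u\ne o).$$
A site has type 1 exactly when it and all its ancestors are active. Define $\mathcal K$ by the same procedure with probabilities $r_u^s$. This gives the first assertion.

Let $V\neq\emptyset$ lie in this tree, and let $S$ be the union of its paths to the root. Let $L_u^S$ be $L_u$ computed without the children of $u$ that lie in $S$. Repeated use of (2.1) gives
$$\pi(V)=\frac{\pi_0F(V)}\Delta,\qquad F(V)=w^{|S|-1}\prod_{u\in S}L_u^S .$$
If $Y'$ is the contribution of this tree to $Y$, then for $\xi>0$,
$$\mathbb E(1+\xi)^{Y'}=1+\mathbb E\sum_{V\ne\emptyset}\xi^{|V|}\pi(V)^s\le1+e^D\pi_0^sG_T,$$
where $G_t=\mathbb E_0\sum_{V\ne\emptyset}\xi^{|V|}F(V)^s$ for a tree cut at depth $t$.

Decompose $V$ according to whether it contains the root and which subtrees of the root it meets. By the Mecke formula, $g_t=d_1w^sG_t$ satisfies
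$$g_0=d_1w^s\xi,\qquad g_{t+1}=\varphi_{t+1}(s)\big\{(1+\xi)e^{g_t}-1\big\}.$$
Since $\varphi(s)<1$, there is $g>0$ with $\varphi(s)(e^g-1)<g$. For small $\xi$, induction gives $g_t\le g$ for all $t$. Thus $\mathbb E(1+\xi)^{Y'}\le\exp(C\pi_0^s)$.

Multiply these bounds over the independent trees. There are $k_0$ with $\pi_0=1$ and $2T$ with $\pi_0=O(\beta)$. Taking $3b=\log(1+\xi)$ finishes the proof. □

*Proof of Lemma 5.* Consider one exposure. Suppose that there are $v\le T$ representatives, of which $y\le x$ have type 1 under $\sigma$, $y'\le x$ have type 1 under $\sigma'$, and $y''$ have type 1 under both. The one-step laws are as follows, with the remaining probability assigned to "new".

- Under $P_*$, each representative is matched with probability $1/n$.
- Under $P_\sigma$, a type-1 site matches each type-1 representative with probability $1/m$.
- Under $P_\sigma$, a type-0 site matches each type-0 representative with probability $1/(n-m)$.

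We bound the total weight $P_\sigma P_{\sigma'}/P_*$ of the permitted outcomes, according to the two types of the exposed site.

*Types $(1,1)$.* If the site is the first entry of a pair in $\Pi$, at most one outcome is permitted, and its weight is at most $n/m^2$. Otherwise only "new" is permitted, with weight at most $(1-v/n)^{-1}\le e^{2T/n}$.

*Types $(1,0)$.* The total weight is at most
$$\frac{yn}{m(n-m)}+\Big(1-\frac ym\Big)\frac{1-(v-y')/(n-m)}{1-v/n}\le1+\frac{4x}n.$$
The case $(0,1)$ is symmetric.

*Types $(0,0)$.* Write the total weight as $1+\sum(P_\sigma-P_*)(P_{\sigma'}-P_*)/P_*$. The difference $P_\sigma-P_*$ equals $\beta/(n-m)$ at a type-0 representative, $-1/n$ at a type-1 representative, and $(y-\beta v)/(n-m)$ at "new". Dropping the negative products and using $\beta T\le x$, the total is at most
$$1+\frac{y''}n+\frac{C\beta^2T}n+\frac{Cx^2}{n^2}.$$

Each of these bounds is determined by the earlier outcomes. Dividing the weights at each step by the corresponding bound therefore gives a measure on outcome sequences with total mass at most one.

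Along any $\omega$ in the sum, there are $j$ prescribed matches, at most $N(\omega)$ other steps of types $(1,1)$, at most $2x$ mixed steps, and at most $T$ steps of types $(0,0)$. Also $y''\le N(\omega)$ throughout. The product of the bounds is thus at most
$$\Big(\frac n{m^2}\Big)^j\exp\Big\{\frac{3TN(\omega)}n+\frac{Cx^2}n\Big\}=\Big(\frac n{m^2}\Big)^j(1+z)^{N(\omega)}e^{Cx^2/n}.$$
The lemma follows. □

## Bibliography

Andersen, R., F. Chung, and K. Lang (2006). Local graph partitioning using PageRank vectors. *Proceedings of FOCS*.

Arıkan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory 42*.

Basu, S., M. Mukherjee, L. Oettershagen, and S. Thejaswi (2026). Query-limited community recovery in stochastic block models. *arXiv*, 2606.02055.

Bhaskara, A., M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proceedings of STOC*.

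Biggins, J. D. (1977). Chernoff's theorem in the branching random walk. *Journal of Applied Probability 14*.

Chin, B., E. Mossel, Y. Sohn, and A. S. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. *arXiv*, 2503.03047.

Chiplunkar, A., M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres (2018). Testing graph clusterability: algorithms and lower bounds. *arXiv*, 1808.04807.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory 11*.

Goldreich, O. and D. Ron (2002). Property testing in bounded degree graphs. *Algorithmica 32*.

Ha, W., K. Fountoulakis, and M. W. Mahoney (2021). Statistical guarantees for local graph clustering. *Journal of Machine Learning Research 22*.

Hajek, B., Y. Wu, and J. Xu (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *Journal of Applied Probability 55*.

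Montanari, A. (2015). Finding one community in a sparse graph. *Journal of Statistical Physics 161*.

Spielman, D. A. and S.-H. Teng (2013). A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing 42*.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. Supplementary material.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*.
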